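# Iterating the Lovász–Schrijver $M(K,K)$ operator for the stable set problem: fast convergence, slow termination

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Letchford, Rossi and Smriglio found that one application of the linear $M(K,K)$ operator to the clique relaxation can compete with semidefinite bounds for the stable set problem. The semidefinite operator $N_+$ reaches the stable set polytope within $\alpha$ rounds, where $\alpha$ is the stability number. We ask whether $M(K,K)$, iterated from the clique relaxation, has a similar property. For approximation it does: on every $n$-vertex graph, $O(\alpha+\log n+\log\log(1/\varepsilon))$ rounds give relative error at most $\varepsilon$ for all non-negative weights. For exactness it does not. Graphs with $\alpha=2$ need $\Theta(\sqrt{n/\log n})$ rounds in the worst case, and almost all graphs need $\Omega(n/\log^7 n)$. Consequently, for almost all graphs, some intermediate relaxation requires coefficients with $2^{\Omega(n/\log^7 n)}$ bits.

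**Keywords** Lovász–Schrijver operators · Stable set problem · Lift-and-project rank · Random graphs

**Mathematics Subject Classification** 90C27 · 05C80

## 1 Introduction

Consider a graph $G=(V,E)$ with $n$ vertices and stability number $\alpha\ge2$. Its stable set polytope STAB($G$) is contained in the polytope QSTAB($G$) given by the clique and non-negativity inequalities. Lovász and Schrijver [14] defined several operators for tightening such a relaxation. The $N$ operator multiplies each constraint by the bounds on the variables, and $N_+$ adds a semidefinite constraint. The $M(K,K)$ operator stays within linear programming (LP), but multiplies every pair of constraints.

Giandomenico et al. [7] applied $M(K,K)$ once to QSTAB($G$). They proved that this yields all web and antiweb inequalities, and on several graphs they computed better bounds than had been obtained by semidefinite programming (SDP). Their results suggest that products of constraints might replace semidefiniteness more generally.

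A natural test is the theorem of [14] that $\alpha$ rounds of $N_+$ always produce STAB($G$). Does $M(K,K)$ satisfy anything similar? Let $K_0=\text{QSTAB}(G)$, and obtain $K_{k+1}$ from $K_k$ by applying the operator and projecting. We study three quantities:

- the *bound* $UB_k=\max\{\sum_i x_i: x\in K_k\}$;
- the *error* $\delta_k$, the least $\delta\ge0$ with $(1-\delta)K_k\subseteq\text{STAB}(G)$;
- the *rank* $r(G)$, the least $k$ with $K_k=\text{STAB}(G)$.

We show that squaring a valid inequality performs a step of Newton's iteration for a reciprocal. As a result, $O(\alpha+\log n+\log\log(1/\varepsilon))$ rounds make the error at most $\varepsilon$. In particular, $\lfloor UB_k\rfloor=\alpha$ after $O(\alpha+\log n)$ rounds.

The error can nevertheless stay positive for exponentially longer. The largest rank of a graph with $\alpha=2$ is $\Theta(\sqrt{n/\log n})$, although two rounds of $N_+$ suffice. For the random graph $G(n,1/2)$, with high probability, $O(\log n)$ rounds bring the error below $2^{-n}$, yet the rank lies between $\Omega(n/\log^7 n)$ and $O(n/\log n)$. A positive but very small error forces very large coefficients, and this gives the last claim of the abstract.

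Sect. 2 recalls earlier work and the results that we use. Sect. 3 proves the convergence theorem and treats graphs with $\alpha=2$. Sect. 4 deals with random graphs, and also determines how many rounds are needed to overtake the Lovász theta bound on them. Sect. 5 lists some remaining questions.

## 2 Review of known results

### 2.1 Iterated operators

Lovász and Schrijver [14] proved their bound of $\alpha$ rounds by passing from a graph to the non-neighbours of a vertex. We borrow this induction. Feige and Krauthgamer [4] showed that $k$ rounds of $N_+$ give a bound of roughly $\sqrt{n/2^k}$ on $G(n,1/2)$, so that $\Theta(\log n)$ rounds are needed there.

The iterated $M(K,K)$ operator has been studied mainly in proof complexity, under the name $LS_*$. Grigoriev et al. [9] gave a logarithmic rank lower bound for the symmetric knapsack. The closest work to ours is that of Worah [16], who showed that the pigeonhole principle has rank about $\log_2 n$, and that $LS_*$ rank is incomparable with the $N_+$ and Sherali–Adams ranks.

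Göös and Pitassi [8] proved polynomial rank lower bounds, and Sheshadri [15] exponential size lower bounds, for stronger proof systems. These bounds concern unsatisfiable formulas and apply equally to $N_+$. We know of no earlier polynomial rank lower bound for $M(K,K)$ on graphs of bounded $N_+$-rank, and of no earlier result on its rate of convergence for general graphs.

The number $\operatorname{imp}(G)=1/(1-\delta_0)$ is the *imperfection ratio* of Gerke and McDiarmid [6]. It is at most $n$, since $K_0/n\subseteq\text{STAB}(G)$.

### 2.2 Triangle-free graphs and random graphs

We use the following facts. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$.

- **(F1)** A triangle-free graph on $n$ vertices has chromatic number $O(\sqrt{n/\log n})$; see [3, Theorem 1].
- **(F2)** There is a constant $c$ such that, for all large $n$, some triangle-free graph on $n$ vertices has an edge between any two disjoint sets of $\lceil c\sqrt{n\log n}\rceil$ vertices. This is [10, Theorem 4] with a complete host graph.
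- **(F3)** Whp, $G(n,1/2)$ has no clique or stable set larger than $2\log_2 n$, can be covered by $O(n/\log n)$ cliques [2,11], and has theta number $\theta(G)=\Theta(\sqrt n)$ [12].
- **(F4)** (Janson's inequality [11, Theorem 2.18].) Fix a family of $s$-sets of vertices in $G(m,1/2)$, with $s\ge2$. Let $\lambda$ be the expected number of stable members. Let $\bar\Delta$ be the expected number of ordered pairs of stable members, equal or not, that share at least two vertices. The probability that no member is stable is at most $\exp(-\lambda^2/\bar\Delta)$.

## 3 Iterating the $M(K,K)$ operator on QSTAB($G$)

### 3.1 Definition and elementary results

For a polytope $K\subseteq[0,1]^V$, the set $M(K,K)$ consists of the symmetric matrices

$$Y=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix},\qquad X=(x_{ij}),\quad x_{ii}=x_i,$$

such that $u^\top Yv\ge0$ whenever $u^\top\binom1z\ge0$ and $v^\top\binom1z\ge0$ for all $z\in K$. Its projection onto $x$ is $N(K,K)$. Thus $K_{k+1}=N(K_k,K_k)$, and the $K_k$ form a decreasing sequence of rational polytopes containing STAB($G$).

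We write $a(S)=\sum_{i\in S}a_i$, and $\chi^S$ for the incidence vector of $S$.

**Lemma 1** *Let the map $\pi$ replace certain coordinates by constants from $\{0,1\}$ and leave the others unchanged. If $\pi(K_0)\subseteq K_0$, then $\pi(K_k)\subseteq K_k$ for all $k$.*

*Proof* Write $\binom{1}{\pi(x)}=\Pi\binom1x$. If $\pi(K_k)\subseteq K_k$, then $\Pi^\top$ maps valid inequalities for $K_k$ to valid inequalities. The map $Y\mapsto\Pi Y\Pi^\top$ also preserves the conditions on the diagonal, so it maps $M(K_k,K_k)$ into itself. □

Setting a coordinate to zero shows that $K_k$ is down-monotone. It is therefore described by non-negativity and its antiblocker [5],

$$A_k=\{a\ge0: a^\top x\le1\text{ for all }x\in K_k\}.$$

Let $A$ be the antiblocker of STAB($G$). Then $A_0\subseteq A_1\subseteq\dots\subseteq A\subseteq[0,1]^V$, and $A_0$ is the convex hull of the incidence vectors of cliques. Also, $\delta_k$ is the least $\delta$ with $(1-\delta)A\subseteq A_k$.

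A point $x$ lies in $K_{k+1}$ exactly when it is the diagonal of a symmetric matrix $X\ge0$ satisfying

$$\sum_j a_jx_{ij}\le x_i\qquad(i\in V,\ a\in A_k),\tag{1}$$

$$(a+a')^\top x-a^\top Xa'\le1\qquad(a,a'\in A_k).\tag{2}$$

For $k=0$ these amount to the clique-variable and clique-product inequalities of [7]. As there, (1) forces $x_{ij}=0$ on edges.

**Lemma 2** *We have $\frac12K_k\subseteq K_{k+1}$. Hence $1-\delta_k\le2^k/\operatorname{imp}(G)$.*

*Proof* If $x\in\frac12K_k$, the diagonal matrix with diagonal $x$ satisfies (1) and (2). □

For $w\in A$ and $i\in V$, let $w^i$ be obtained from $w$ by setting to zero the entries at $i$ and its neighbours. Any stable set in the support of $w^i$ can be extended by $i$, so

$$w^i\in(1-w_i)A.\tag{3}$$

The next lemma iterates the clique disjunction of [7, Corollary 1].

**Lemma 3** *If $V$ can be covered by $q$ cliques, then $r(G)\le q-1$.*

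*Proof* We show that $A_k$ contains every $w\in A$ whose support is covered by $k+1$ cliques. This is clear for $k=0$.

Suppose that the support is covered by $k+2$ cliques, one of which is $C$. Let $w'$ be $w$ with its entries on $C$ set to zero. By induction and (3), we have $w'\in A_k$ and $w^i\in(1-w_i)A_k$ for $i\in C$. For $x\in K_{k+1}$ and $i\in C$, (1) then gives $\sum_jw'_jx_{ij}\le(1-w_i)x_i$. Applying (2) to $\chi^C$ and $w'$ yields

$$1\ge x(C)+w'^\top x-\sum_{i\in C}(1-w_i)x_i=w^\top x.\qquad□$$

Our rank lower bounds come from the following lemma. Its matrix is the moment matrix of a signed measure whose only negative atom is the empty set. Measures with one negative atom have been used for the Lasserre hierarchy by Kurpisz et al. [13].

**Lemma 4** *Let $T$ be a random stable set and let $0\le\eta<1$. Suppose that*

$$\mathbb E\big[(1-a(T))(1-a'(T))\big]\ge\eta\qquad(a,a'\in A_k).$$

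*Then $\mathbb E[w(T)]\le1-\eta$ for every $w\in A_{k+1}$.*

*Proof* Take $X=\mathbb E[\chi^T(\chi^T)^\top]/(1-\eta)$. The inequalities (1) are homogeneous and hold for each stable set, so they hold for $X$. The left side of (2) equals

$$\frac{1-\mathbb E[(1-a(T))(1-a'(T))]}{1-\eta}\le1.$$

Hence $\mathbb E[\chi^T]/(1-\eta)\in K_{k+1}$. □

### 3.2 The rate of convergence

The map $s\mapsto2s-s^2/t$ is Newton's iteration for the equation $1/s=1/t$. It arises here as follows.

**Lemma 5** *Let $w\in A$ and $0<s\le t\le1$. Suppose that $sw\in A_k$, and that $tw^i\in(1-w_i)A_k$ whenever $w_i>0$. Then $(2s-s^2/t)w\in A_{k+1}$.*

*Proof* Let $x\in K_{k+1}$, with matrix $X$. If $w_i>0$, then (1) gives

$$\sum_jw_jx_{ij}=w_ix_i+\sum_jw^i_jx_{ij}\le\Big(w_i+\frac{1-w_i}{t}\Big)x_i\le\frac{x_i}{t}.$$

Thus $w^\top Xw\le w^\top x/t$. Now apply (2) with $a=a'=sw$. □

The value of $t$ is itself improving from round to round, on subgraphs of smaller stability number. The next proof follows all these subgraphs at once.

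**Theorem 1** *For every graph with $\alpha\ge2$, every $k\ge0$ and every $p\in[0,1)$,*

$$\delta_k\le\delta_0^{\,(1+p)^k(1-p)^{\alpha-2}}.$$

*In particular, $\delta_k\le\delta_0^{\,2^k}$ when $\alpha=2$.*

*Proof* We may assume $\delta_0>0$. Put

$$\sigma_{k,j}=(1+p)^k(1-p)^{j-2}\ln(1/\delta_0).$$

We claim that, for $j\ge1$, if $w\in A$ has no stable set of size $j+1$ in its support, then $(1-e^{-\sigma_{k,j}})w\in A_k$. The case $j=\alpha$ is the stated inequality.

For $j=1$ the support is a clique, so $w\in A_0$. For $k=0$ and $j\ge2$, the claim follows from $1-e^{-\sigma_{0,j}}\le1-\delta_0$.

Assume the claim for $k$, and let $j\ge2$. Put $\tau=\sigma_{k,j-1}$, so that $\sigma_{k,j}=(1-p)\tau$ and $\sigma_{k+1,j}=(1-p^2)\tau$. If $w_i>0$, the support of $w^i$ has no stable set of size $j$. By (3) and the induction hypothesis, Lemma 5 applies with $s=1-e^{-(1-p)\tau}$ and $t=1-e^{-\tau}$. We have

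$$1-\Big(2s-\frac{s^2}{t}\Big)=1-t+\frac{(t-s)^2}{t}=e^{-\tau}\Big(1+\frac{(e^{p\tau}-1)^2}{e^\tau-1}\Big).\tag{4}$$

The Cauchy–Schwarz inequality, applied to the power series, gives

$$(e^{p\tau}-1)^2\le(e^\tau-1)(e^{p^2\tau}-1).$$

So (4) is at most $e^{-(1-p^2)\tau}$, which proves the claim for $k+1$. For the last assertion, let $p\to1$. □

**Corollary 1** *Let $0<\varepsilon\le1/e$ and $L=\ln\operatorname{imp}(G)+\ln\ln(1/\varepsilon)$. Then $\delta_k\le\varepsilon$ whenever*

$$k\ge\alpha+2\sqrt{\alpha L}+2L.$$

*In particular, $\lfloor UB_k\rfloor=\alpha$ for some $k=O(\alpha+\log n)$.*

*Proof* Take $p=(k-\alpha)/(k+\alpha)$. Since $(1+p)\ln(1+p)+(1-p)\ln(1-p)\ge p^2$, we get

$$k\ln(1+p)+\alpha\ln(1-p)\ge\frac{(k-\alpha)^2}{2(k+\alpha)}\ge L.$$

Now use Theorem 1 and $\delta_0\le\exp(-1/\operatorname{imp}(G))$. For the last assertion, take $\varepsilon=1/(\alpha+2)$. □

**Corollary 2** *If $k<r(G)$, every description of $K_k$ by linear inequalities with integer data contains a number of absolute value at least $n^{-2}\exp(2^{k-1}/n^\alpha)$.*

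*Proof* Suppose that all the numbers are at most $B$ in absolute value. There are vertices $w$ of $A$ and $x$ of $K_k$ with $w^\top x=1/(1-\delta_k)\in(1,n]$. By Cramer's rule, $w$ and $x$ have common denominators at most $n!$ and $n!B^n$, respectively. Hence

$$\delta_k=\frac{w^\top x-1}{w^\top x}\ge\frac{1}{n\,(n!)^2B^n}\ge(n^2B)^{-n}.$$

By Lemma 3 we have $k<n$, so $(2-1/n)^k\ge2^{k-1}$. Theorem 1 with $p=1-1/n$ gives $\delta_k\le\exp(-2^{k-1}n^{1-\alpha})$. Comparing the two estimates gives the result. □

### 3.3 Graphs with stability number two

Call $G$ *$\beta$-spread* if, for any two sets $U,U'$ of $\beta$ vertices, not necessarily disjoint, there are distinct non-adjacent vertices $u\in U$ and $v\in U'$. Every clique of such a graph has fewer than $\beta$ vertices.

**Theorem 2** *Let $G$ be $\beta$-spread with $\alpha=2$. If $(2k+3)\beta<n$, then*

$$(6n^2)^{-2^k}\le1-\frac{2}{UB_k}\le\delta_k\le\exp(-2^k/n).$$

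*Proof* The middle inequality follows from the definition of $\delta_k$, and the last from Theorem 1. For the first, put $\varepsilon_k=n^2(6n^2)^{-2^k}$, so that $\varepsilon_0=1/6$ and $\varepsilon_{k+1}=\varepsilon_k^2/n^2$. We claim that every $a\in A_k$ has at most $(2k+3)\beta$ entries greater than $\frac12-\varepsilon_k$. For $k=0$ this follows from $a(V)<\beta$.

Assume the claim for $k$, and let $S$ be any set of $(2k+5)\beta$ vertices. Given $a,a'\in A_k$, define

$$Z=\{v\in S:a_v\le\tfrac12-\varepsilon_k\},\qquad P=\{v\in S:a_v>\tfrac12\},$$

and define $Z',P'$ from $a'$ in the same way. By induction, $|Z|,|Z'|\ge2\beta$. The sets $P$ and $P'$ are cliques, so each has fewer than $\beta$ vertices. Hence there is a non-edge $\{u,v\}$ with $u\in Z\setminus P'$ and $v\in Z'\setminus P$. It satisfies

$$1-a_u-a_v\ge\varepsilon_k,\qquad1-a'_u-a'_v\ge\varepsilon_k.$$

Let $T$ be a uniformly random non-edge inside $S$. There are fewer than $n^2/2$ of these, so Lemma 4 applies with $\eta=2\varepsilon_{k+1}$. Every $w\in A_{k+1}$ therefore has an entry in $S$ that is at most $\frac12-\varepsilon_{k+1}$. As $S$ was arbitrary, the claim holds for $k+1$.

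Finally, $\chi^V/UB_k\in A_k$. If $(2k+3)\beta<n$, the claim gives $1/UB_k\le\frac12-\varepsilon_k$. □

**Corollary 3** *The maximum of $r(G)$ over $n$-vertex graphs with $\alpha=2$ is $\Theta(\sqrt{n/\log n})$.*

*Proof* The complement of such a graph is triangle-free, so Lemma 3 and (F1) give the upper bound. The complement of the graph in (F2) is $\beta$-spread for $\beta=2\lceil c\sqrt{n\log n}\rceil$, because two sets of size $\beta$ contain disjoint subsets of size $\beta/2$. Theorem 2 then gives the lower bound. □

These graphs also show that neither term of $L$ can be dropped from Corollary 1. They have $\operatorname{imp}(G)\ge n/(2\beta)$, so by Lemma 2 they need $(\frac12-o(1))\log_2n$ rounds to reach error $1/2$. Within the range of Theorem 2, they need at least $\log_2\ln(1/\varepsilon)-\log_2\ln(6n^2)$ rounds to reach error $\varepsilon$.

## 4 Random graphs

Throughout this section $G=G(n,1/2)$, and $n$ is large.

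### 4.1 The upper bound on the stability number

**Theorem 3** *There is a constant $c>0$ such that whp, for all $k\ge0$,*

$$c\,(2/3)^k\frac{n}{\log n}\le UB_k\le2\,(2/3)^kn+O(\log^2n).$$

*Consequently, whp the least $k$ with $UB_k<\theta(G)$ is $\frac12\log_{3/2}n+O(\log\log n)$.*

*Proof* Put $\ell=\lceil3\log_2n\rceil$. By (F3), we may assume that cliques and stable sets have at most $\ell$ vertices.

*Upper estimate.* Let $V_I$ be the set of vertices outside $I$ with no neighbour in $I$. A binomial variable of mean $\mu$ exceeds $2\mu+\ell^2$ with probability at most $e^{-\ell^2}$. So whp $|V_I|\le2^{1-|I|}n+\ell^2$ for all $I$ with $|I|\le\ell$.

We claim that, for stable $I$ and $x\in K_k$,

$$x(V_I)\le y+g,\qquad\text{where }y=2^{1-|I|}(2/3)^kn,\quad g=\ell^2+\ell-|I|.$$

This holds for $k=0$. Assume it for $k$, and let $x\in K_{k+1}$. For $i\in V_I$, the claim for $I\cup\{i\}$ and (1) give $\sum_{j\in V_I}x_{ij}\le(y/2+g)x_i$. Then (2), with $a=a'=\chi^{V_I}/(y+g)$, gives

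$$x(V_I)\le\frac{(y+g)^2}{3y/2+g}\le\frac{2y}{3}+g.$$

This proves the claim, and we take $I=\emptyset$.

*Lower estimate.* Let $\bar e(U,U')$ count the pairs in $U\times U'$ that form non-edges. If $|U|,|U'|\le t$, this is a sum of at most $t^2$ independent variables in $[0,2]$, with mean at least $(|U||U'|-t)/2$. By Hoeffding's inequality, it falls $4t\sqrt{t\ln n}$ below its mean with probability at most $n^{-8t}$. So whp, for all integers $t\ge1$ and all such $U,U'$,

$$\bar e(U,U')\ge|U||U'|/2-5t\sqrt{t\ln n}.$$

Suppose that $\chi^V/t\in K_k$ for an integer $t$, and put $t'=\lceil3t/2+5\sqrt{t\ln n}\rceil$. Set $x_i=1/t'$, with $x_{ij}=1/(tt')$ on non-edges and $x_{ij}=0$ on edges.

The map that sets coordinate $i$ to 1 and its neighbours to 0 preserves $K_0$. By Lemma 1, column $i$ of $X$ lies in $x_iK_k$, which gives (1).

The set $A_k$ lies in the integral polytope $\{a\in[0,1]^V:a(V)\le t\}$, and the left side of (2) is affine in each of $a,a'$. It thus suffices to check (2) for incidence vectors of sets $U,U'$ of size at most $t$. For these, the left side is at most

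$$\frac1{t'}\Big(|U|+|U'|-\frac{|U||U'|}{2t}+5\sqrt{t\ln n}\Big)\le1.$$

Hence $\chi^V/t'\in K_{k+1}$.

Starting from $t_0=\ell$, we obtain integers $t_k\ge(3/2)^k\ell$ with $UB_k\ge n/t_k$ and $t_{k+1}/t_k\le\frac32(1+4(2/3)^{k/2})$. It follows that $t_k=O((3/2)^k\log n)$. The last assertion follows from (F3). □

### 4.2 The rank

To extend the argument of Theorem 2, we need a valid inequality that is tight at many well-distributed stable sets. We obtain it from stable sets of nearly maximum size. The calculation is the one used for the chromatic number of random graphs [1,2].

**Lemma 6** *There are an absolute constant $c_0>0$ and integers $s\sim2\log_2n$ and $m\in[n/2,n]$ such that the following hold in $G(m,1/2)$.*

*(a) The expected number of stable $(s+1)$-sets is $O(m/s^3)$.*

*(b) If a fixed family contains a fraction $\rho$ of all $s$-sets, it has no stable member with probability at most $\exp(-c_0\rho m^2/s^4)$.*

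*Proof* Put $f(m,s)=\binom ms2^{-\binom s2}$ and $\Lambda=n^2/\ln^4n$. Let $s$ be largest with $f(n,s)\ge\Lambda$. Then $s\sim2\log_2n$, and

$$f(\lfloor n/2\rfloor,s)\le2^{-s}f(n,s)=\frac{s+1}{n-s}f(n,s+1)<\Lambda.$$

Let $m$ be least with $\mu:=f(m,s)\ge\Lambda$. Then $n/2<m\le n$ and $\mu\le\Lambda m/(m-s)$, so $\mu=\Theta(m^2/s^4)$. Taking $s$-th roots shows that $2^{s/2}=\Theta(m/s)$. Part (a) follows from $f(m,s+1)=\mu(m-s)2^{-s}/(s+1)$.

By (F4), the probability in (b) is at most $\exp(-\rho\mu/(1+D))$, where

$$D=\sum_{i=2}^{s-1}g_i,\qquad g_i=\binom si\binom{m-s}{s-i}2^{\binom i2-\binom s2}.$$

We have $g_i\le\mu\,(s^22^{(i-1)/2}/m)^i$. This is $O(1)$ for $2\le i\le4$, and at most $m^{-1/2+o(1)}$ for $5\le i\le s/2$. For $s/2<i<s$, we have $g_i\le(sm\,2^{-(s+i-1)/2})^{s-i}\le m^{-1/2+o(1)}$. Hence $D=O(1)$. □

Next we show that a product of two linear forms with large supports is non-zero on many $s$-sets. For a vector $b$, let $\|b\|_0$ be the size of its support. Let $d(b)$ be the least number of entries that must be changed to make $b$ constant.

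**Lemma 7** *Let $|S|=\nu$, and let $s\ge2$, $z\ge16$ and $h$ be integers with $2z\le h\le\nu/(4s)$. Let $b,b'\in\mathbb R^S$ satisfy $2z\le\|b\|_0\le\|b'\|_0$, and put*

$$y=\max\{d(b),\,d(b'),\,\min(\|b\|_0,h)\}.$$

*Then a uniformly random $s$-subset $T$ of $S$ has $b(T)b'(T)\ne0$ with probability at least $zy/(16\nu^2)$.*

*Proof* Suppose first that $d(b),d(b')<y$. Then each vector equals a non-zero constant outside a set of fewer than $h$ elements. The set $T$ misses both exceptional sets with probability at least $1-2hs/\nu\ge1/2$, which suffices.

In the remaining cases we use only that both supports have size at least $2z$. We may therefore assume $d(b')=y\ge2z$.

Suppose that $d(b)<z$. Then $b$ is a non-zero constant on a set $S'$ of more than $\nu-z$ elements, and $T\subseteq S'$ with probability at least $1/2$. At least $y/2$ entries must be changed to make $b'$ constant on $S'$. So two random distinct elements $u,v\in S'$ have $b'_u\ne b'_v$ with probability at least $y/(2\nu)$. Choose a random $(s-1)$-set $R\subseteq S'\setminus\{u,v\}$. Both $R\cup\{u\}$ and $R\cup\{v\}$ are uniform $s$-subsets of $S'$, and if $b'_u\neq b'_v$ then $b'$ has non-zero sum on at least one of them. The required probability is thus at least $y/(8\nu)$, which suffices.

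Finally, suppose that $d(b)\ge z$. Choose $u,v,u',v'\in S$ independently and uniformly, and put

$$\xi=(b_u-b_v,\ b'_u-b'_v),\qquad\xi'=(b_{u'}-b_{v'},\ b'_{u'}-b'_{v'}),\qquad\Delta=\xi_1\xi'_2+\xi_2\xi'_1.$$

Let $p=\Pr(\xi_1\ne0)\ge z/\nu$ and $p'=\Pr(\xi_2\ne0)\ge y/\nu$. The event $\xi_1\xi'_2\ne0$ has probability $pp'$. We discard two parts of it.

- If $\Delta=0$ on this event, then $\xi_1\xi_2$ and $\xi'_1\xi'_2$ have strictly opposite signs. Let $q_+$ and $q_-$ be the probabilities that $\xi_1\xi_2$ is positive and negative. This part has probability at most $2q_+q_-\le(q_++q_-)^2/2\le pp'/2$.
- The part on which $\{u,v\}$ meets $\{u',v'\}$ has probability at most $4p/\nu\le pp'/4$.

Hence, given that the four elements are distinct, $\Delta\ne0$ with probability at least $pp'/4$. Choose a random $(s-2)$-set from the other elements, and add one of $u,v$ and one of $u',v'$. Each of the four resulting sets is uniform, and the alternating sum of $b(T)b'(T)$ over them is $\Delta$. The required probability is therefore at least $pp'/16$. □

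**Theorem 4** *Whp, $r(G)=\Omega(n/\log^7n)$ and $r(G)=O(n/\log n)$.*

*Proof* The upper bound follows from Lemma 3 and (F3). For the lower bound, we show that a small rank would give a large family of $s$-sets that has a short description and no stable member.

Take $m,s,c_0$ from Lemma 6, and fix a set $U$ of $m$ vertices. Put

$$h=\lfloor m/(8s)\rfloor,\qquad z=\lceil288\,s^6/c_0\rceil,\qquad k=\lfloor h/(2z)\rfloor=\Theta(n/\log^7n).$$

By Lemma 6(a) and Markov's inequality, whp we can delete at most $h$ vertices from $U$ to obtain a set $S_0$ with no stable $(s+1)$-set. Assume this and (F3), and suppose that $r(G)\le k$. Then $\chi^{S_0}/s\in A_k$.

*A chain of sets.* Suppose that $\chi^{S_i}/s\in A_{k-i}$, with $i<k$. Then there are $a,a'\in A_{k-i-1}$ such that

$$(1-a(T))(1-a'(T))=0\quad\text{for every stable $s$-set }T\subseteq S_i.\tag{5}$$

This is trivial if there is no such $T$. Otherwise, choose $T$ uniformly among these sets. If no pair satisfied (5), then by compactness Lemma 4 would apply with some $\eta>0$. This is impossible, as $\chi^{S_i}/s$ has sum 1 on every such $T$.

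Let $b_i,b'_i\in\mathbb R^{S_i}$ have entries $1/s-a_v$ and $1/s-a'_v$, named so that $\|b_i\|_0\le\|b'_i\|_0$. Delete the support of $b_i$ from $S_i$ to obtain $S_{i+1}$. Then $\chi^{S_{i+1}}/s\le a$, so $\chi^{S_{i+1}}/s\in A_{k-i-1}$.

Stop as soon as fewer than $m-8h$ vertices remain. This happens within $k$ steps, because $\chi^S/s\in A_0$ implies $|S|\le2s\log_2n$.

*A family with no stable member.* Call step $i$ *large* if $\|b_i\|_0\ge2z$, and *small* otherwise. At every step $|S_i|\ge m(1-1/s)$, so Lemma 7 applies to each large step. Let $y_i$ be the number it defines, and let $y$ be the sum of the $y_i$ over large steps. The small steps delete at most $2zk\le h$ vertices in total. The large steps therefore delete at least $h$, and so $y\ge h$.

For a large step, let $\mathcal F_i$ consist of the $s$-sets $T\subseteq S_i$ with $b_i(T)b'_i(T)\ne0$. By (5), none of them is stable. Each meets $S_i\setminus S_{i+1}$, so the families $\mathcal F_i$ are disjoint. Also $\binom{|S_i|}{s}\ge\frac13\binom ms$ for large $n$. By Lemma 7, the union $\mathcal F$ of these families contains a fraction at least $zy/(48m^2)$ of the $s$-subsets of $U$.

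*Counting the families.* Fix $y\ge h$. We count the families $\mathcal F$ that can arise from such a chain, allowing arbitrary real vectors $b_i,b'_i$, so that the list does not depend on $G$.

First specify $S_0$, the number and types of the steps, the values $y_i$, and the vertices deleted in small steps. There are at most $(m+2)^{h+k+2zk}\le(m+2)^{3h}$ ways to do so.

At a large step, $b_i$ is constant outside some set of $y_i$ vertices, for which there are at most $m^{y_i}$ choices. This confines $b_i$ to a linear space of dimension at most $y_i+1$. On that space consider the linear forms $b\mapsto b_v$ and $b\mapsto b(T)$, where $|T|=s$. There are fewer than $m^s$ of them. Those that vanish at $b_i$ are exactly those in the span of some $y_i+1$ or fewer of the forms.

There are thus at most $m^{y_i+s(y_i+1)}\le m^{2sy_i}$ vanishing patterns for $b_i$, and likewise for $b'_i$. Given $S_i$, these two patterns determine $\mathcal F_i$ and $S_{i+1}$. The number of families is therefore at most

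$$(m+2)^{3h}m^{4sy}\le m^{5sy}\le e^{5s^2y}.$$

By Lemma 6(b), each of them has no stable member with probability at most $\exp(-c_0zy/(48s^4))\le e^{-6s^2y}$. Hence

$$\Pr(r(G)\le k)\le o(1)+\sum_{y\ge h}e^{-s^2y}=o(1).\qquad□$$

**Corollary 4** *Whp, $\delta_k\le2^{-n}$ for some $k=O(\log n)$, while every description of $K_{r(G)-1}$ by linear inequalities with integer data contains a number with $2^{\Omega(n/\log^7n)}$ bits.*

*Proof* By (F3), $\alpha\le2\log_2n$ and $n^\alpha=2^{O(\log^2n)}$. Apply Corollary 1, and then Corollary 2 with Theorem 4. □

## 5 Conclusions

Measured in rounds, products of constraints are a good substitute for semidefiniteness when STAB($G$) is only to be approximated. When it is to be obtained exactly, they are a poor substitute, both for graphs with $\alpha=2$ and for almost all graphs. The rank alone therefore greatly understates the strength of the operator studied in [7]. None of this gives an efficient algorithm, since optimizing over $K_0$ is already NP-hard.

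Three questions are left open here. We have not shown that the leading term $\alpha$ in Corollary 1 is necessary. We have not determined the worst-case rank for any fixed $\alpha\ge3$. Finally, Theorem 4 leaves a factor of $\log^6n$, and Corollary 3 suggests that the clique cover bound may give the true order.
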